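# How Many Generators Does a GAN Need? Sharp Minimax Gaps against ReLU Discriminators

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how fast the minimax gap of a multi-generator GAN closes when the discriminator is a ReLU network. Arora et al. showed that $\widetilde O(1/\epsilon^2)$ generators give gap $\epsilon$, and the Stackelberg GAN paper of Zhang et al. proposed the rate $\widetilde O(1/\epsilon)$. We consider regular data in dimension $d\ge3$ and $I$ generators with Lipschitz constant $L$ and latent dimension $k<d$. For the Wasserstein loss, the gap has exact order $(IL^k)^{-(d+3)/(2(d-k))}$ at every discriminator depth. For the classic loss, it has order $(IL^k)^{-d/(d-k)}$ up to one logarithm. Hence the Wasserstein GAN attains the rate $\widetilde O(1/\epsilon)$ if and only if $d\le 2k+3$. For any fixed generator architecture that can approximate point masses, the worst-case numbers of generators are $\widetilde\Theta(\epsilon^{-2d/(d+3)})$ and $\widetilde\Theta(1/\epsilon)$, respectively.

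## 1 Introduction

A generative adversarial network (GAN) is a zero-sum game between a generator and a discriminator. Its minimax and maximin values can differ, in which case the game has no pure equilibrium. One remedy is to let several generators play together against one discriminator.

The basic quantitative question is how many generators are needed. Arora et al. [1] proved that $\widetilde O(1/\epsilon^2)$ suffice for gap $\epsilon$ when generators can approximate point masses. Zhang et al. [17] used the Shapley–Folkman lemma to obtain $O(1/\epsilon)$ for payoffs that are concave in the discriminator's parameters. They also presented this rate as an improvement on [1] for general discriminators and losses. Neither paper gives a lower bound on the rate.

We answer the question for ReLU discriminators. Our conclusion is that *the rate $1/\epsilon$ is the right one for the classic loss, while for the Wasserstein loss no exponent below $2$ holds in all dimensions.*

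**Our Contributions.**

- We find the order of the minimax gap jointly in the number of generators and their Lipschitz constant, for every latent dimension $k<d$ (Theorem 1). For the Wasserstein loss the bounds match up to constants. The lower bounds need only three hidden units and allow learned mixture weights. The upper bounds use equal weights and hold at every depth.

  *Differences from prior work.* Sharp approximation rates were known for point sets tested against a single ReLU unit [4, 10, 13], and for curves in a mean-square sense [6]. A minimax gap requires a uniform bound over deep networks, and generators produce $k$-dimensional surfaces. Our construction handles both.

- We deduce the number of generators needed for an approximate equilibrium (Corollary 2). In particular, under the point-mass hypothesis of [1], the rate of [17] fails for the Wasserstein loss already when $d=4$.

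- We show that no choice of finite generator architecture or latent distribution improves the worst-case exponents (Theorem 3).

## 2 Multi-Generator GANs

**Notations.** Fix $d\ge3$ and let $\mathcal X=[0,1]^d$. We write $\mu F=\int F\,d\mu$, and $|\cdot|$ denotes the Euclidean norm or the size of a finite set. Positive constants $c,C$ may change from line to line. They depend only on $d$, the discriminator architecture and the regularity parameter $\Lambda$ below. The symbol $\asymp$ means equality up to such constants.

### 2.1 Model Setup

**Data.** A distribution $P$ on $\mathcal X$ is *$\Lambda$-regular* if it has a density bounded by $\Lambda$ and is the image of the uniform distribution under a $\Lambda$-Lipschitz map $T:\mathcal X\to\mathcal X$.

**Discriminators.** Let $F_\theta:\mathbb R^d\to\mathbb R$ be a fully connected ReLU network of any fixed architecture with at least three units in its first hidden layer. Its weights and biases range over $\Theta=[-1,1]^t$. We use three elementary facts.

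- **(D1)** $F_\theta$ is $C$-Lipschitz in $x$. On $\mathcal X$ it is bounded by $C$ and is $C$-Lipschitz in $\theta$.
- **(D2)** For each $\theta$ there are $K\le C$ hyperplanes such that $F_\theta$ is affine on each component of their complement. Take the zero sets of the nonconstant pre-activations under all activation patterns.
- **(D3)** The class contains $a\,(h-|u\cdot x-b|)_+$ whenever $|u|=1$, $|b|\le\sqrt d+1$, $0<h\le1$ and $|a|\le a_0:=1/(2\sqrt d+4)$. Indeed, $(h-|s|)_+=(s+h)_+-2s_++(s-h)_+$, and nonnegative values pass unchanged through further ReLU layers.

The *Wasserstein loss* has $f(s)=s$ and $D_\theta=\frac12+F_\theta$. Rescaling $F_\theta$ so that $D_\theta\in[0,1]$ changes only constants. The *classic loss* has $f=\log$ and $D_\theta=1/(1+e^{-F_\theta})$.

**The game.** Generators $G_1,\dots,G_I$ map a latent variable $z$ into $\mathcal X$. Let $Q$ be the equal-weight mixture of their output distributions. As in [17], the payoff is $Pf(D_\theta)+Qf(1-D_\theta)$. Its minimax and maximin values are denoted by $w^*$ and $q^*$. Subtracting $2f(1/2)$ from the payoff gives

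$$
J_\theta(Q)=\begin{cases}(P-Q)F_\theta&\text{(Wasserstein)},\\[2pt] \tfrac12(P-Q)F_\theta-(P+Q)\log\cosh(F_\theta/2)&\text{(classic)}.\end{cases}\tag{1}
$$

A generator class *approximates point masses* if $\inf_G\mathbb E|G(z)-x|=0$ for every $x\in\mathcal X$. For such a class,

$$
q^*=2f(1/2),\qquad w^*-q^*=\inf_{G_1,\dots,G_I}\ \sup_{\theta}J_\theta(Q).\tag{2}
$$

To see this, note that $J_0=0$. On the other hand, for every $\theta$ the average of $J_\theta(\delta_x)$ over $x\sim P$ is $J_\theta(P)\le0$.

## 3 Analysis of Multi-Generator GANs

### 3.1 Minimax Duality Gap

Let $\mathcal G_{k,L}$ be the class of all $L$-Lipschitz maps $[0,1]^k\to\mathcal X$, with $z$ uniform. It contains the constant maps, and for $k=0$ it contains nothing else.

**Theorem 1.** *Let $P$ be $\Lambda$-regular, $0\le k<d$ and $I,L\ge1$. Put $N=(IL^k)^{d/(d-k)}$. With $I$ generators from $\mathcal G_{k,L}$,*

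$$
cN^{-\frac{d+3}{2d}}\le w^*-q^*\le CN^{-\frac{d+3}{2d}}\qquad\text{(Wasserstein)},\tag{3}
$$

$$
\frac cN\le w^*-q^*\le\frac{C\log(2N)}N\qquad\text{(classic)}.\tag{4}
$$

*The lower bounds persist if the generators may choose arbitrary mixture weights. For $d=3$ the logarithm can be omitted.*

**Remark 1.** Theorem 1 of [17] bounds the gap by $O(1/I)$ plus two terms that measure non-concavity in $\theta$. Extend our payoff to $\theta\in\mathbb R^t$ by clipping. It is bounded, so its concave closure in $\theta$ is constant, and those two terms add up to $w^*-q^*$ itself. Our theorem therefore evaluates the part of that bound which was left undetermined.

### 3.2 Existence of Approximate Equilibrium

Following [1], generators $G_1^*,\dots,G_I^*$ and a discriminator $\theta^*$ form an *$\epsilon$-equilibrium* if there is a value $V$ with two properties. No discriminator obtains a payoff above $V+\epsilon$ against the $G_i^*$, and no generators obtain a payoff below $V-\epsilon$ against $\theta^*$.

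**Corollary 2.** *In the setting of Theorem 1, let $I(\epsilon)$ be the least number of generators admitting an $\epsilon$-equilibrium, where $0<\epsilon\le1/2$. For the Wasserstein loss,*

$$
I(\epsilon)\asymp\max\{1,\ L^{-k}\epsilon^{-2(d-k)/(d+3)}\}.
$$

*For the classic loss, $I(\epsilon)$ has order $\max\{1,L^{-k}\epsilon^{-(d-k)/d}\}$ up to a factor $\log(1/\epsilon)$.*

These results restrict the latent dimension and leave the number of generator parameters free. The next theorem treats the opposite situation.

**Theorem 3.** *Let $\{G_\gamma:\gamma\in[-1,1]^g\}$ be any family of $\mathcal X$-valued generators, with any latent distribution, that approximates point masses. Suppose that $\mathbb E|G_\gamma(z)-G_{\gamma'}(z)|\le L'\|\gamma-\gamma'\|_\infty$ with $L'\ge1$.*

1. *For every $\Lambda$-regular $P$, the upper bounds in (3) and (4) hold with $N=I$.*
2. *For every $I$ there is a $2$-regular $P$ for which the lower bounds hold with $N=Ig\log(2IgL')$, even with arbitrary mixture weights.*

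For a fixed family, the number of generators that suffices for all $2$-regular data is thus $\widetilde\Theta(\epsilon^{-2d/(d+3)})$ for the Wasserstein loss and $\widetilde\Theta(1/\epsilon)$ for the classic loss.

**Related Work.** The equilibrium theorem of [17] assumes that a single generator approximates the data arbitrarily well, and the authors state that this follows from the point-mass hypothesis of [1]. Constant generators and uniform data show that it does not. Corollary 2 with $k=0$ and $d\ge4$ shows that the rate $\widetilde O(1/\epsilon)$ itself fails under that hypothesis. Their result for concave payoffs is unaffected.

The exponent $(d+3)/(2d)$ comes from the approximation of zonoids, which corresponds to $k=0$ and one ReLU unit. There the lower bound is due to Bourgain, Lindenstrauss and Milman [4], and the upper bound to Matoušek [10] and Siegel [13]. Our balancing lemma builds on their use of low-crossing partitions and partial colorings. For the related problem of the discrepancy of triangles, see Smirnov [15].

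Ehler et al. [6] obtained the rate $L^{-s/(d-1)}$ for curves in a Sobolev discrepancy of order $s$, and mentioned surfaces as a further direction. Bilyk and Brauchart [3] proved a lower bound with exponent $(d+1)/(2(d-k))$ for the spherical cap discrepancy of $k$-dimensional sets, and conjectured that it is sharp. Our Wasserstein lower bound is an energy argument of the same kind.

We also borrow three other ideas. Fast rates from the curvature of the classic loss appear in Puchkin et al. [11]. Siegel and Xu [14] derive lower bounds for shallow networks by comparing packing and covering numbers. Our array of primes adapts the standard example showing that the exponent in Siegel's lemma is optimal [12].

## 4 Architecture and Capacity

**Extra generators can be traded for a larger Lipschitz constant.** Theorem 1 depends on $I$ and $L$ only through $IL^k$. For regular data and $k\ge1$, one generator with Lipschitz constant $LI^{1/k}$ has the same rate as $I$ generators with constant $L$.

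**A larger discriminator does not change the exponent.** Every fixed ReLU architecture in our class gives the same exponent as a network with three hidden units.

**The loss does change it.** Take $d=3072$ and $k=100$, the dimensions of the CIFAR-10 model in [17]. For regular data, the exponent of $1/\epsilon$ in Corollary 2 is about $1.93$ for the Wasserstein loss and $0.97$ for the classic loss.

## 5 Conclusions

We have found the exponents governing the minimax gap of multi-generator GANs with ReLU discriminators, and the exact order for the Wasserstein loss with Lipschitz generators. We have not closed the logarithmic gaps in (4) for $d\ge4$ or in Theorem 3. We also do not track how the constants depend on the dimension and the discriminator's size.

## A Proofs of Main Results

### A.1 Proof of Theorem 1: Lower Bounds

For a finite signed measure $\mu$, let $\hat\mu(\xi)=\int e^{-i\xi\cdot x}d\mu(x)$ and

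$$
\|\mu\|_h^2=\int_{|\xi|\le1/h}|\hat\mu(\xi)|^2\,d\xi .
$$

We first show that three hidden units can detect a difference in this norm.

**Lemma 4.** *Let $P$ be $\Lambda$-regular, let $Q$ be any distribution on $\mathcal X$, and let $0<h\le1$. If $\|P-Q\|_h\ge\eta>0$, then $\sup_\theta J_\theta(Q)$ is at least $c_\eta h^{(d+3)/2}$ for the Wasserstein loss and at least $c_\eta h^d$ for the classic loss.*

*Proof.* Put $\mu=P-Q$ and $\tau_{u,b}(x)=(h-|u\cdot x-b|)_+$. The function $b\mapsto\mu\tau_{u,b}$ has Fourier transform $\hat\mu(ru)\cdot4\sin^2(hr/2)/r^2$. The second factor is at least $h^2/2$ for $|r|\le1/h$. Plancherel's theorem and polar coordinates give

$$
\int_{S^{d-1}}\!\int_{\mathbb R}|\mu\tau_{u,b}|^2\,db\,du\ \ge\ ch^4\int_{S^{d-1}}\!\int_0^{1/h}|\hat\mu(ru)|^2(hr)^{d-1}dr\,du\ =\ ch^{d+3}\|\mu\|_h^2 .
$$

The integrand on the left vanishes for $|b|>\sqrt d+1$. Hence some $\tau=\tau_{u,b}$ covered by (D3) satisfies $\delta:=|\mu\tau|\ge c_1h^{(d+3)/2}$, where $c_1=c\eta$. Taking $F_\theta=\pm a_0\tau$ proves the first claim.

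For the classic loss, the density bound gives $P\tau\le Ch^2$. Since $0\le\tau\le h$,

$$
(P+Q)\tau^2\le h(2P\tau+\delta)\le Ch^3+\delta .
$$

Take $F_\theta=\pm a\tau$ with the sign of $\mu\tau$ and $0<a\le a_0$. From $\log\cosh(s/2)\le s^2/8$ we get

$$
J_\theta(Q)\ge\frac{a\delta}2-\frac{a^2}8(Ch^3+\delta)\ge\frac{a\delta}4-Ca^2h^3 .
$$

Choose $a=c_2h^{(d-3)/2}$ with $c_2\le a_0$ small. This is admissible because $d\ge3$, and it gives $J_\theta(Q)\ge(c_1c_2/4-Cc_2^2)h^d\ge c_\eta h^d$. ∎

Now let $Q$ be any weighted mixture of $I$ generators from $\mathcal G_{k,L}$, and let $h\le1$. Subdividing the latent cubes shows that $Q$ is carried by $M\le CIL^kh^{-k}$ disjoint Borel sets $A_j$ of diameter at most $h$.

Let $\chi$ be the indicator of the centered ball of radius $1/2$, and put $\omega=\chi*\chi/\int\chi$. Then $0\le\omega\le1$ and $\omega$ is supported in the unit ball. Its Fourier transform is nonnegative everywhere and at least $c$ on the unit ball. Therefore

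$$
\|Q\|_h^2\ge\int\omega(h\xi)|\hat Q(\xi)|^2d\xi=h^{-d}\iint\hat\omega\Big(\frac{x-y}h\Big)dQ(x)\,dQ(y)\ge ch^{-d}\sum_jQ(A_j)^2\ge\frac{c\,h^{-(d-k)}}{IL^k}.
$$

Plancherel's theorem gives $\|P\|_h\le C$. So $\|P-Q\|_h\ge1$ for $h=c_0N^{-1/d}$ with $c_0$ small. Lemma 4 and (2) yield both lower bounds. ∎

### A.2 A Balancing Lemma for Deep ReLU Networks

Write $\|\nu\|_{\mathcal F}=\sup_\theta|\nu F_\theta|$. Given $h>0$, a *dipole at $c$* is a signed measure on $\mathcal X$ with total mass zero and total variation at most one, supported within distance $h$ of $c$.

**Lemma 5.** *Let $c_1,\dots,c_M\in\mathcal X$, with repetitions allowed, and let $m\ge M^{1-1/d}$. Suppose that every slab $\{x:|u\cdot x-b|\le h\}$ with $\|u\|_1=1$ contains $c_j$ for at most $m$ indices $j$.*

*(a) For any dipoles $\nu_j$ at $c_j$, there are signs $\sigma_j$ with $\|\sum_j\sigma_j\nu_j\|_{\mathcal F}\le Ch\sqrt m$.*

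*(b) Let $\nu_j(y)$, $y\in[0,1]^\ell$, be dipoles at $c_j$. Suppose that $\nu_j(y)F_\theta$ is continuous in $(y,\theta)$ and has integral zero in $y$. Then there are $y_j$ with $\|\sum_j\nu_j(y_j)\|_{\mathcal F}\le Ch\sqrt m$.*

*Proof of (a).* Let $\mathbf v_\theta=(\nu_jF_\theta/h)_j$. By (D1), its entries are bounded by $C$.

We move a vector $\mathbf x\in[-1,1]^M$ from $0$ toward a sign vector in rounds. In a given round let $W=\{j:|x_j|<1\}$ and $s=|W|$, and restrict all vectors to $W$. Assume $s\ge100d$, and put $\rho=1/s+s/M$. We will find an increment $\mathbf y\in\mathbb R^W$ that keeps $\mathbf x$ in the cube, sends at least half of these coordinates to $\pm1$, and satisfies

$$
\sup_\theta|\langle\mathbf y,\mathbf v_\theta\rangle|\le C\rho^{1/A}\sqrt m\tag{5}
$$

for a constant $A\ge1$. Since $s$ at least halves in each round, the sums of $s^{-1/A}$ and of $(s/M)^{1/A}$ over all rounds are bounded. Once $s<100d$, rounding arbitrarily costs at most $C$. Thus (5) implies (a).

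*Step 1: cancel the affine pieces.* Order the points $c_j$, $j\in W$, by Lemma 8. Cut the order into consecutive blocks of size $100d$, the last possibly shorter. For each block $B$, require

$$
\sum_{j\in B}y_j\int x\,d\nu_j(x)=0.\tag{6}
$$

These are at most $d\lceil s/(100d)\rceil\le s/50$ linear conditions.

For a hyperplane $H=(u,b)$ with $\|u\|_1=1$, set

$$
H^\pm=\{j\in W:\pm(u\cdot c_j-b)>h\}.
$$

Let $E_H$ be the union of the blocks contained in neither $H^+$ nor $H^-$. Such a block has a point in the slab around $H$, or two consecutive points separated by $H$. Hence $|E_H|\le C(m+s^{1-1/d})\le Cm$.

Fix $\theta$ and take the hyperplanes $H_1,\dots,H_K$ from (D2). For a block outside $\bigcup_iE_{H_i}$, the supports of all its dipoles lie in one region where $F_\theta$ is affine. By (6) and the zero-mass condition, this block contributes nothing to $\langle\mathbf y,\mathbf v_\theta\rangle$. So that inner product is a sum of at most $K$ inner products of $\mathbf y$ with members of

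$$
\mathcal V=\big\{\mathbf v_\theta\mathbf 1_{E_{H_1}\setminus(E_{H_2}\cup\dots\cup E_{H_i})}:\ 1\le i\le K,\ \ \theta,H_1,\dots,H_i\text{ arbitrary}\big\}.
$$

*Step 2: cover $\mathcal V$.* Let $E$ be any union of blocks. Record $H$ by the pair $(H^+\cap E,H^-\cap E)$, viewed as a subset of two copies of $E$.

The parameters $(u,b)$ lie in a union of $2^d$ affine spaces of dimension $d$. On each of them, membership of an element in the record is an affine inequality. The records therefore have at most $Cn^d$ traces on any $n$ elements. Changing one element of a record affects $E_H\cap E$ in at most one block. By Lemma 9, for every $r>0$,

$$
\{E_H\cap E\}_H\ \text{ contains a Hamming $r$-net of size at most } C\big(1+(|E|/r)^d\big).\tag{7}
$$

Next, consider $g_\theta(x,c)=(F_\theta(x)-F_\theta(c))/h$ on the pairs with $|x-c|\le h$. These functions are bounded by $C$. Up to a common scale they are ReLU networks of a fixed architecture, so their pseudo-dimension is bounded. The measure $\pi=|E|^{-1}\sum_{j\in E}|\nu_j|\otimes\delta_{c_j}$ has mass at most one, and Cauchy–Schwarz gives

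$$
|(\mathbf v_\theta-\mathbf v_{\theta'})\mathbf 1_E|^2\le|E|\,\|g_\theta-g_{\theta'}\|_{L^2(\pi)}^2 .
$$

By Lemma 10, for $0<\delta\le1$ the vectors $\mathbf v_\theta\mathbf 1_E$ have a $\delta\sqrt{|E|}$-net of size $C\delta^{-C}$.

We now approximate a member of $\mathcal V$ in three moves, using $r=\delta^2m$.

1. Replace $E_{H_1}$ by a nearby set $E$ from the net (7) for $W$. There are at most $C(1+(s/m)^d)\delta^{-2d}$ choices, and $|E|\le Cm$.
2. Replace each remaining $E_{H_j}\cap E$ using (7) for $E$. There are at most $C\delta^{-2d}$ choices for each.
3. Replace $\mathbf v_\theta\mathbf 1_E$ by a net point. There are at most $C\delta^{-C}$ choices.

Each replacement moves the vector by at most $C\delta\sqrt m$. Only the first count depends on $s$, and $m^d\ge M^{d-1}$ gives $1+(s/m)^d\le\rho s$. Also, $\mathcal V$ has diameter at most $C\sqrt m$. After adjusting constants, for every $\delta>0$ the set $\mathcal V$ contains a $\delta\sqrt m$-net of size at most

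$$
\max\{1,\ C_0\rho s\,\delta^{-A}\}.
$$

*Step 3: chain.* Put $\delta_0=(100C_0\rho)^{1/A}$. For $i\ge0$, take a $2^{-i}\delta_0\sqrt m$-net $\mathcal V_i\subseteq\mathcal V$ of size at most $2^{iA}s/100$. Apply Lemma 11 with the following constraints:

- threshold $0$ for the conditions (6) and for each vector in $\mathcal V_0$;
- threshold $\lambda_i=4\sqrt{(A+1)i\log2}$ for the difference between each point of $\mathcal V_i$, $i\ge1$, and a nearest point of $\mathcal V_{i-1}$.

The sum in that lemma is at most

$$
\frac s{50}+\frac s{100}+\frac s{100}\sum_{i\ge1}2^{-i}=\frac s{25}<\frac s{16}.
$$

We obtain an increment $\mathbf y$ satisfying (6). By telescoping and density, every $\mathbf v\in\mathcal V$ satisfies

$$
|\langle\mathbf y,\mathbf v\rangle|\le\sum_{i\ge1}\lambda_i2^{1-i}\delta_0\sqrt m\le C\rho^{1/A}\sqrt m .
$$

Together with Step 1, this proves (5).

*Proof of (b).* Use Riemann sums on a fine dyadic grid. For some $n$ they give a list of $2^n$ values of $y$ for each $j$, such that the sum over $j$ of the list averages of $\nu_j$ has $\|\cdot\|_{\mathcal F}$-norm at most $h\sqrt m$.

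When the lists have length $2^{i+1}$, pair up the entries of each list. Apply (a) to the dipoles $(\nu_j(y)-\nu_j(y'))/2$ of all the pairs, with $2^iM$ and $2^im$ in place of $M$ and $m$. Keep the member of each pair indicated by its sign. The sum of the list averages changes by at most

$$
2^{-i}\cdot Ch\sqrt{2^im}=C2^{-i/2}h\sqrt m .
$$

Repeat until each list has one entry. The errors form a convergent geometric series. ∎

### A.3 Proof of Theorem 1: Upper Bounds

Assume first that $k\ge1$, and put $\ell=d-k$. Fix an integer $R\ge1$ and let $h=R^{-k}$. We begin by parametrizing $P$ with $k$ long directions and $\ell$ short ones.

**Lemma 6.** *There is a map $S:[0,1]^k\times[0,1]^\ell\to\mathcal X$ that sends the uniform distribution to $P$, is $CR^\ell$-Lipschitz in its first argument, and is $Ch$-Lipschitz in its second.*

*Proof.* By Bertrand's postulate, there are distinct primes $p_{ij}\in[R,2^{k\ell}R]$ for $i\le k$ and $j\le\ell$. Put $a_i=\prod_jp_{ij}$ and $b_j=\prod_ip_{ij}$, and define

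$$
\Psi(z,y)=\Big((a_iz_i)_{i\le k},\ \Big(\sum_i\frac{a_i}{p_{ij}}z_i+\frac{y_j}{b_j}\Big)_{j\le\ell}\Big).
$$

We claim that $\Psi(z,y)$ is uniform modulo $\mathbb Z^d$. Take $(\alpha,\beta)\in\mathbb Z^k\times\mathbb Z^\ell$ and suppose that $e^{2\pi i(\alpha,\beta)\cdot\Psi}$ has nonzero integral. Integration in $z_i$ forces

$$
a_i\alpha_i+\sum_j\beta_ja_i/p_{ij}=0 .
$$

Reducing modulo $p_{ij}$ gives $p_{ij}\mid\beta_j$ for all $i,j$, so $b_j\mid\beta_j$. Integration in $y_j$ now forces $\beta_j=0$, and then $\alpha=0$. This proves the claim.

The map $\operatorname{fold}(s)=2\operatorname{dist}(s,\mathbb Z)$, applied coordinatewise, is $2$-Lipschitz and sends the uniform distribution on the torus to that on the cube. Take $S=T\circ\operatorname{fold}\circ\,\Psi$. The Lipschitz bounds follow from $a_i\le CR^\ell$ and $b_j\ge R^k$. ∎

The generator will follow the long directions while oscillating in the short ones.

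**Lemma 7.** *For each loss there is a single $C_1R^\ell$-Lipschitz generator whose distribution $Q$ satisfies*

$$
\|P-Q\|_{\mathcal F}\le Ch^{(d+3)/2}\quad\text{(Wasserstein)},\qquad \sup_\theta J_\theta(Q)\le Ch^d\log(2/h)\quad\text{(classic)}.
$$

*Proof.* Let $n=R^d$. Divide $[0,1]^k$ into $n^k=h^{-d}$ cubes of side $1/n$. For each grid vertex $\zeta$, put

$$
\varphi_\zeta(z)=\min\{1,(2-2n\|z-\zeta\|_\infty)_+\},\qquad B_\zeta=\{z\in[0,1]^k:\|z-\zeta\|_\infty<1/n\}.
$$

Given vectors $U_\zeta\in[0,1]^\ell$, define

$$
G_U(z)=S\Big(z,\ \operatorname{fold}\Big(\sum_\zeta\varphi_\zeta(z)U_\zeta\Big)\Big).
$$

On each grid cube, only the vertices of that cube contribute to the sum. Hence $G_U$ has Lipschitz constant at most $C(R^\ell+hn)\le C_1R^\ell$.

Let the $U_\zeta$ be independent and uniform. For each $z$, some $\varphi_\zeta(z)$ equals $1$, so the second argument of $S$ is uniform. The distribution $Q_U$ of $G_U$ therefore satisfies $\mathbb EQ_U=P$.

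*Wasserstein loss.* Divide the vertices into $2^k$ classes by the parities of the coordinates of $n\zeta$. Within a class the sets $B_\zeta$ are disjoint, and their volumes lie between $h^d$ and $2^kh^d$. We fix the $U_\zeta$ one class at a time. Let $Q^{(i)}$ be the expectation of $Q_U$ after $i$ classes have been fixed, so that $Q^{(0)}=P$.

Suppose that the first $i-1$ classes are fixed, and let $\zeta$ belong to class $i$. Let $\mu_\zeta(y)$ be the image under $G_U$ of Lebesgue measure on $B_\zeta$, with $U_\zeta=y$, averaged over the later classes. It involves no other variable of class $i$. Put $\nu_\zeta(y)=\mu_\zeta(y)-\int\mu_\zeta(y')\,dy'$. Outside these sets $B_\zeta$, the generator does not depend on class $i$. Hence

$$
Q^{(i)}-Q^{(i-1)}=\sum_{\zeta\text{ in class }i}\nu_\zeta(U_\zeta).
$$

Each $\nu_\zeta(y)$ has mass zero and total variation at most $Ch^d$. Since $R^\ell/n=h$, it is supported within distance $h'=Ch$ of $c_\zeta=S(\zeta,0)$. Moreover, $\nu_\zeta(y)F_\theta$ is continuous in $(y,\theta)$ and has integral zero in $y$.

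To check the slab condition, suppose that $|u\cdot c_\zeta-b|\le h'$ with $\|u\|_1=1$. Then $S$ maps $B_\zeta\times[0,1]^\ell$ into $\{|u\cdot x-b|\le2h'\}$, which has $P$-mass at most $Ch$. These product sets are disjoint and have volume at least $h^d$. So there are at most $m=Ch^{1-d}$ such vertices in the class. The class has $M\le2^kh^{-d}$ vertices, so we may assume $m\ge M^{1-1/d}$.

Lemma 5(b), applied with radius $h'$ to the rescaled measures, gives values of $U_\zeta$ with

$$
\|Q^{(i)}-Q^{(i-1)}\|_{\mathcal F}\le Ch^d\cdot h\cdot h^{(1-d)/2}=Ch^{(d+3)/2}.
$$

Summing over the $2^k$ classes proves the first bound.

*Classic loss.* Keep $U$ random and fix $F=F_\theta$. For each grid cube $\square$, let $X_\square=\int_\square F(G_U(z))\,dz$. By (D1), Cauchy–Schwarz and $\mathbb EQ_U=P$,

$$
|X_\square|\le Ch^d,\qquad \sum_\square\mathbb EX_\square^2\le h^d\,PF^2 .
$$

Distinct cubes whose indices have the same parities share no vertex, so their variables are independent. Apply Bernstein's inequality to each of these $2^k$ families. With probability at least $1-2^ke^{-x}$,

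$$
(P-Q_U)F\le C\sqrt{xh^d\,PF^2}+Cxh^d .
$$

Since $F$ is bounded, $\log\cosh(F/2)\ge cF^2$. On the same event, (1) gives

$$
J_\theta(Q_U)\le C\sqrt{xh^d\,PF^2}+Cxh^d-c\,PF^2\le Cxh^d .
$$

Take $x=C\log(2/h)$ and a union bound over an $h^d$-net of $\Theta$ of size $(Ch^{-d})^t$. Since $J_\theta$ is $C$-Lipschitz in $\theta$, some $U$ satisfies the second bound. ∎

**From one generator to $I$ generators.** Let $R$ be the largest positive integer with $3C_1R^\ell\le LI^{1/k}$. If none exists, then $N\le C$ and the upper bounds follow from (D1). Otherwise $h\asymp N^{-1/d}$.

Split $[0,1]^k$ into $I$ boxes by Lemma 12. Restrict the generator of Lemma 7 to each box, and rescale that box to $[0,1]^k$. The resulting generators have Lipschitz constant at most $3I^{-1/k}C_1R^\ell\le L$, and their equal-weight mixture is $Q$. This proves the upper bounds for $k\ge1$.

**The case $k=0$.** Put $h=I^{-1/d}$ and split $\mathcal X$ into $I$ boxes by Lemma 12. Choose an independent uniform point $U_j$ in each box, and let $Q_U=I^{-1}\sum_j\delta_{T(U_j)}$. Again $\mathbb EQ_U=P$.

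The summands are independent, have mass $h^d$, and are confined to the images of the boxes, which have diameter at most $Ch$. By the density bound, at most $Ch^{1-d}$ of these images meet a slab of width $Ch$. Both arguments of Lemma 7 now apply with a single class.

**The case $d=3$.** For the classic loss, (1) gives $J_\theta(Q)\le\frac12\|P-Q\|_{\mathcal F}$. The Wasserstein construction bounds this by $C/N$, which removes the logarithm. ∎

### A.4 Proofs of Corollary 2 and Theorem 3: Approximate Equilibrium

*Proof of Corollary 2.* An $\epsilon$-equilibrium implies $w^*-q^*\le2\epsilon$. Conversely, if $w^*-q^*<\epsilon$, then (2) gives an $\epsilon$-equilibrium with $\theta^*=0$ and $V=2f(1/2)$. Solving (3) and (4) for $I$ gives the claim. ∎

*Proof of Theorem 3.* For part 1, apply Theorem 1 with $k=0$ and approximate each point mass by a generator. By (D1), the payoff converges uniformly in $\theta$.

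For part 2, we construct more well-separated distributions than the mixtures can approximate. Fix a nonzero $\psi\in C_c^\infty((0,1)^d)$ with $|\nabla\psi|\le1/2$. For an integer $n\ge1$ and signs $\sigma_j$ indexed by $j\in\{0,\dots,n-1\}^d$, define

$$
Z_\sigma(x)=x+\frac1n\sum_j\sigma_j\psi(nx-j)\,e_1 .
$$

This differs from the identity by a $\frac12$-Lipschitz map supported inside $\mathcal X$. It is therefore a diffeomorphism of $\mathcal X$ with a $2$-Lipschitz inverse. The inverse sends the uniform distribution to a $2$-regular distribution $P_\sigma$ with density

$$
p_\sigma(x)=1+\sum_j\sigma_j(\partial_1\psi)(nx-j).
$$

A greedy choice and Hoeffding's inequality give at least $e^{n^d/8}$ sign vectors with pairwise Hamming distances at least $n^d/4$. For any two of them,

$$
\|p_\sigma-p_{\sigma'}\|_{L^2}\ge c,\qquad \|\nabla(p_\sigma-p_{\sigma'})\|_{L^2}\le Cn .
$$

The frequencies above $1/h$ thus contribute at most $Cnh$ to the $L^2$ norm of the difference. Taking $h=c_0/n$ with $c_0$ small, we obtain $\|P_\sigma-P_{\sigma'}\|_h\ge4\eta$ for a constant $\eta>0$.

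A weighted mixture $Q$ has $I(g+1)$ bounded parameters. Changing each by at most $\delta$ changes $\hat Q(\xi)$ by at most $\delta(L'|\xi|+I)$. It therefore changes $Q$ by at most $C\delta L'Ih^{-1-d/2}$ in $\|\cdot\|_h$. So the set of all mixtures is covered by $(CL'In)^{CIg}$ sets of diameter at most $\eta$.

Take $n=\lceil(C_2N)^{1/d}\rceil$, where $N=Ig\log(2IgL')$. The logarithm of the number of covering sets is at most $CN\log(2C_2)$. For a large constant $C_2$, this is less than $C_2N/8\le n^d/8$.

If each selected $P_\sigma$ were within $\eta$ of some mixture, the pigeonhole principle would put two of them within $3\eta$ of each other, which is impossible. Hence some $P_\sigma$ is at distance at least $\eta$ from every mixture. Since $h\asymp N^{-1/d}$, Lemma 4 and (2) finish the proof. ∎

## B Useful Lemmas

**Lemma 8 (Chazelle–Welzl [5]).** *For $d\ge2$, any $s$ points of $\mathbb R^d$ can be ordered so that each half-space separates at most $C_ds^{1-1/d}$ consecutive pairs.*

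Repeated points are placed next to each other.

**Lemma 9 (Haussler [7]; see [9, Section 5.3]).** *Suppose that a family of subsets of an $s$-element set has at most $C'n^d$ traces on any $n\ge1$ elements. For $r>0$, every subfamily with pairwise Hamming distances greater than $r$ has at most $C''(1+(s/r)^d)$ members, where $C''$ depends only on $C'$ and $d$.*

**Lemma 10 ([2] and [16, Theorem 2.6.7]).** *ReLU networks of a fixed architecture have finite pseudo-dimension. A class of functions bounded by $1$ with pseudo-dimension at most $p$ has a $\delta$-net in $L^2(\pi)$ of size at most $C_p\delta^{-2p}$, for every probability measure $\pi$ and every $0<\delta\le1$.*

**Lemma 11 (Lovett–Meka [8]).** *Let $\mathbf x\in[-1,1]^s$. Let vectors $\mathbf a_j\in\mathbb R^s$ and thresholds $\lambda_j\ge0$ satisfy $\sum_je^{-\lambda_j^2/16}\le s/16$. Then there is $\mathbf x'\in[-1,1]^s$, with at least $s/2$ coordinates equal to $\pm1$, such that $|\langle\mathbf x'-\mathbf x,\mathbf a_j\rangle|\le\lambda_j|\mathbf a_j|$ for all $j$.*

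The published version has finitely many constraints and coordinates arbitrarily close to $\pm1$. The form above, with countably many constraints, follows by compactness.

**Lemma 12.** *For all $k,I\ge1$, the cube $[0,1]^k$ can be partitioned into $I$ boxes of volume $1/I$ whose sides are at most $3I^{-1/k}$.*

*Proof.* If a box must hold $r\ge2$ pieces, cut its longest side in the ratio $\lfloor r/2\rfloor:\lceil r/2\rceil$ and recurse. Each part keeps at least a third of that side, so the ratio of the longest side to the shortest never exceeds $3$. Each final box has volume $1/I$, so its shortest side is at most $I^{-1/k}$. ∎
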